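\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}

\title{Optimal Convergence Rates for Online Matching of Flexible Loads with I.I.D. Supply and Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast online matching can approach the welfare of an oracle in the dynamic matching market of Muthirayan, Parvania and Khargonekar. Renewable supply and the number of arriving unit loads are independent, bounded, integer i.i.d.\ sequences, and there are finitely many load types. Let $\sigma$ be the combined standard deviation of the two sequences, $\mu$ the smaller mean, and $\Delta$ the gap between the means. The known bounds on the deviation of the competitive ratio from one are linear in $\sigma$, with an offset when supply is in deficit. When supply is in surplus and $\sigma\le\min\{\mu,\Delta\}$, we give an algorithm with deviation $O(\sigma^2(\sigma+\tau+1)/(\mu\Delta^2))$, where $\tau$ is the error in forecasting the mix of load types. For integer means and $\sigma,\tau\le\mu$, we determine the best possible worst-case deviation up to absolute constants. In surplus it is asymptotic to $\sigma^3/(12\sqrt3\,\mu\Delta^2)$ when $1+\tau\ll\sigma\ll\Delta$. If instead the means are fixed and $\sigma\to0$, it has order $\sigma^4$ for $\tau=0$ and order $\sigma^2$ for fixed $\tau>0$. In deficit it is asymptotic to $\sigma^2/((4\Delta+2)\mu)$ when $\sigma\ll\Delta$, with no offset.
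\end{abstract}

\section{Introduction}
A distribution system can use more of its local solar and wind generation if some loads are willing to wait for it. Waiting lowers the value of the service, however, and the generation may not come. A platform that matches loads to supply must therefore decide, without knowing the future, which loads to hold and which to serve from the grid at once.

Muthirayan, Parvania and Khargonekar \cite{mpk} modeled this decision as a dynamic matching market. They measured an algorithm by its competitive ratio (CR), which is its expected welfare divided by that of an oracle who knows the future. An algorithm has convergence rate $r$ if $1-\mathrm{CR}=O(\sigma^r)$ uniformly in the horizon, where $\sigma$ is the combined standard deviation of supply and arrivals. Their main theorem gives $r=1$ when the mean supply $\mu_s$ exceeds the mean load $\mu_n$. We ask what the best rate is, and which algorithm attains it.

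\subsection{Related Work}
The closest work is \cite{mpk}. Its Theorem~1 states that a greedy algorithm $M_1$ has $\mathrm{CR}\ge1-O(\sigma)$ when $\mu_n<\mu_s$. Its Theorem~2 states that a second algorithm has $\mathrm{CR}\ge1-O(\mu_n-\mu_s)-O(\sigma)$ when $\mu_n\ge\mu_s$ and later loads are more critical. The work in \cite{majidi} treats this market by reinforcement learning and evaluates it by simulation, with matching on arrival as one baseline. We know of no sharper guarantee for the model, and of no lower bound that covers all online algorithms.

Other models of flexible loads have been analyzed for operating cost \cite{sun} and for the variation of aggregate load \cite{chen}. The value of knowing the future in queue admission is studied in \cite{ssx}. For control based on mean forecasts, the authors of \cite{yan} prove first- and second-order bounds in the noise under regularity conditions. The authors of \cite{messerer} prove a fourth-order bound against the best causal controller in a smooth, unconstrained setting. In contrast, our problem is constrained and piecewise linear, it may be degenerate, and its benchmark knows the future.

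We use three standard tools: Scarf's mean--variance bound \cite{scarf,gallego}, the comparison of a hindsight optimum with a mean-value linear program by Jensen's inequality \cite{madansky}, and dependent rounding \cite{gandhi}.

\subsection{Contribution and Paper Structure}
We work in the i.i.d.\ model of \cite{mpk}, stated precisely in Section~II. The quantity $\sigma$ does not measure the randomness of deadlines and criticalities, so we introduce a second parameter $\tau$ for the error in forecasting them. Every market has a finite $\tau$.

Our main result, Theorem~\ref{thm:upper}, gives two versions of a planning algorithm for $\mu_n<\mu_s$. Theorems~\ref{thm:surplus} and~\ref{thm:deficit} give lower bounds against all online algorithms. For integer means, and for $\sigma$ and $\tau$ at most the smaller mean, these results determine the optimal worst-case deviation up to absolute constants. In two regimes they also determine the leading constant. Table~\ref{tab:rates} lists the resulting rates. The linear and quadratic upper bounds in the table follow directly from Scarf's bound, and their optimality is new. The cubic and quartic rates need the new algorithms, and we show that $M_1$ attains neither.

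\begin{table}[t]
\centering
\caption{Order of the Deviation as $\sigma\to0$}
\label{tab:rates}
\begin{tabular}{|l|c|c|c|}
\hline
Scenario & Bound & Optimal, & Optimal,\\
(fixed integer means) & in \cite{mpk} & unit loads & small loads\\
\hline
$\mu_n<\mu_s$, $\tau=0$ & $\sigma$ & $\sigma^4$ & $\sigma^3$\\
$\mu_n<\mu_s$, fixed $\tau>0$ & $\sigma$ & $\sigma^2$ & $\sigma^2$\\
$\mu_n=\mu_s$ & $\sigma$ & $\sigma^2$ & $\sigma$\\
$\mu_n>\mu_s$ & $\mu_n-\mu_s+\sigma$ & $\sigma^2$ & $\sigma^2$\\
\hline
\end{tabular}

\smallskip
\parbox{0.95\columnwidth}{\footnotesize For small loads, $\mu_n,\mu_s,\sigma,\tau$ are first multiplied by an integer $m\to\infty$. The last two bounds from \cite{mpk} assume that later loads are more critical.}
\end{table}

Section~II describes the model, and Section~III presents the algorithms and theorems. Section~IV evaluates the bounds on an example, and Section~V concludes. The proofs are in the appendices.

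\section{Generation and Flexible Load Models}

\subsection{Supply Model}
The market runs at steps $t=1,\dots,T$. Grid supply (GS) is unlimited, and we normalize its price to $1$. Distributed renewable sources (D-RES) provide $S_t$ free units at step $t$, which cannot be stored. The $S_t$ are bounded, nonnegative, integer valued and i.i.d., with mean $\mu_s>0$ and standard deviation $\sigma_s$.

\subsection{Flexible Load Model}
At step $t$, a batch of $n_t$ unit loads arrives. The $n_t$ are i.i.d.\ in $\{0,\dots,\overline n\}$, with mean $\mu_n>0$ and standard deviation $\sigma_n$. A load has a \emph{type} $\theta=(w,b)$, consisting of an integer window $w\ge0$ and a criticality $b\ge0$, with $bw<1$. A load that arrives at $a$ must be served at a step $u$ with $a\le u\le\min\{a+w,T\}$. Its willingness to pay is then $1-b(u-a)$. Types lie in a finite set $\Theta$, whose size enters none of our welfare bounds. Let $N_t(\theta)$ be the number of loads of type $\theta$ that arrive at $t$.

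Let $\mathcal F_t$ be the history of $(N_a,S_a)$ for $a\le t$. The platform sees $\mathcal F_t$ before it acts at $t$, and its actions do not affect this process. We assume that $n_t$, $S_t$ and $\mathcal F_{t-1}$ are mutually independent, as is implicit in the analysis of \cite{mpk}. The types may depend in any way on each other, on $(n_t,S_t)$ and on the past. We write
\begin{gather*}
\sigma=\sqrt{\sigma_n^2+\sigma_s^2},\quad \mu=\min\{\mu_n,\mu_s\},\quad \Delta=|\mu_s-\mu_n|,\\
X_t=n_t-S_t,\qquad n_{sm}=\E\min\{n_t,S_t\}.
\end{gather*}

The platform knows the laws of $n_t$ and $S_t$. It also holds a \emph{forecast} of the types, which need not be correct. The forecast is a fixed probability vector $\nu_{t,j}$ on $\Theta$ for the $j$th load of step $t$. Put
\[
F_t(m)=\sum_{j\le m}\nu_{t,j},\qquad \bar N_t=\E F_t(n_t),
\]
and extend $F_t$ to $[0,\overline n]$ by linear interpolation. Let $R_t=N_t-F_t(n_t)$ and $R_t(A)=\sum_{\theta\in A}R_t(\theta)$. The \emph{type error} $\tau$ is the least nonnegative number such that, almost surely,
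\begin{equation}
\E[R_t(A)^2\mid\mathcal F_{t-1}]\le\tau^2\quad\text{for all } t \text{ and } A\subseteq\Theta.
\label{eq:tau}
\end{equation}

Every forecast has $\tau^2\le\mu_n^2+\sigma_n^2$. If the types are drawn from the $\nu_{t,j}$ independently of everything else, then $\tau\le\sqrt{\mu_n}/2$. If the type of a load is a known function of $(t,j)$, then $\tau=0$. In this last case $\sigma$ accounts for all the randomness in the market.

\section{Online Matching Algorithms}
Welfare is the total willingness to pay minus the cost of grid energy. We may assume that D-RES is used before GS at each step. Suppose that load $i$ arrives at $a^i$ and is served at $u^i$, and that $Y_t$ loads are served at step $t$. Then the welfare is $W=\sum_tn_t-C$, where the cost is
\begin{equation}
C=\sum_i b^i(u^i-a^i)+\sum_t(Y_t-S_t)^+.
\label{eq:cost}
\end{equation}
The oracle $M_o$ minimizes $C$ in hindsight. The \emph{regret} of an algorithm $M$ is $\E W[M_o]-\E W[M]$.

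\begin{definition}
The \emph{deviation from optimality} of $M$ is
$D[M]=1-\E W[M]/\E W[M_o]$.
\end{definition}

\begin{definition}
Consider all markets, of any horizon, with means $\mu_n$ and $\mu_s$, combined standard deviation at most $\sigma$, and type error at most $\tau$. The \emph{optimal deviation} $D^*$ is the supremum over these markets of $\inf_MD[M]$. The infimum is over randomized online algorithms that know the law of the market.
\end{definition}

Our statements about $D^*$ assume that
\begin{equation}
\mu_n,\mu_s\in\{1,2,\dots\},\quad 0<\sigma\le\mu,\quad 0\le\tau\le\mu.
\label{eq:range}
\end{equation}
Proposition~\ref{prop:arrival} and Theorem~\ref{thm:upper} do not need \eqref{eq:range}. We write $f\asymp g$ if $f/g$ lies between two positive absolute constants.

As a baseline, let $M_a$ be the algorithm that serves every load on arrival. Scarf's bound gives the following guarantee, proved in Appendix~A.

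\begin{proposition}\label{prop:arrival}
{\it In every market, $Tn_{sm}\le\E W[M_o]\le T\mu$ and
\[
D[M_a]\le1-\frac{n_{sm}}{\mu}\le\min\left\{\frac{\sigma}{2\mu},\frac{\sigma^2}{4\mu\Delta}\right\},
\]
where the second term is omitted if $\Delta=0$. If $\Delta$ is an integer, then also $1-n_{sm}/\mu\le\sigma^2/((4\Delta+2)\mu)$.}
\end{proposition}

\subsection{Online Algorithm for the Case $\mu_n<\mu_s$}
Our algorithm $M_b$ serves loads on arrival until a shortage $X_t>0$ occurs. It then makes one plan for the \emph{block} of steps $t,\dots,e$, where
\[
K=\lceil X_t/\Delta\rceil,\qquad e=t+K.
\]
This is just long enough for the mean surplus to absorb the shortage. To allow $e>T$, imagine that the market continues after $T$ with the same laws of $n_t$ and $S_t$, and with perfectly forecast loads of window zero. No load is carried past $T$, so these extra steps cost every algorithm the same.

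The plan comes from a linear program. Let $(N,S)=(N_a,S_a)_{a=t}^e$ be nonnegative real data. The variable $x_{a,u}(\theta)\ge0$ is the amount of type $\theta$ that arrives at $a$ and is served at an admissible step $u\le e$. With $y_u=\sum_{a,\theta}x_{a,u}(\theta)$, define
\begin{align}
G(N,S)=\min\ &\sum_{a,u,\theta}b_\theta(u-a)x_{a,u}(\theta)+\sum_{u=t}^{e-1}(y_u-S_u)^+\nonumber\\
\text{s.t. }&\sum_ux_{a,u}(\theta)=N_a(\theta)\quad\forall a,\theta.
\label{eq:lp}
\end{align}
Energy at the last step $e$ is free in \eqref{eq:lp}. This lets us compare with the oracle one block at a time. A \emph{plan} is an optimal solution that minimizes $\sum_uuy_u$ among all optimal solutions. Since \eqref{eq:lp} is a minimum-cost flow problem, integer data admit an integer plan.

\begin{algorithm}[!t]
\caption{\bf Matching Algorithm $M_b$}
\label{alg:block}
\begin{enumerate}
\item At a step $t\le T$ outside any block, if $X_t\le0$, match all arrivals to D-RES.
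\item If instead $X_t>0$, open the block $t,\dots,e$. Compute a plan from the observed data $(N_t,S_t)$ and the forecasts $(\bar N_a,\mu_s)$ for $t<a\le e$.
\item Let $p_{a,u}(\theta)$ be the fraction of the type $\theta$ arrivals at $a$ that the plan serves at $u$. If the plan has no such arrivals, set $p_{a,a}(\theta)=1$.
\item At each step $a$ of the block, assign each new load of type $\theta$ to step $u$ with probability $p_{a,u}(\theta)$. Correlate these choices so that the number $Y_{a,u}$ assigned to $u$ is $\langle p_{a,u},N_a\rangle$ rounded up or down.
\item At each step of the block, serve the loads assigned to it, from D-RES first and then from GS.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:block} gives the details. Step~4 is dependent rounding \cite{gandhi}. It can be carried out because its constraints define a bipartite flow polytope with integer bounds, so the matrix of probabilities is a convex combination of integer assignments.

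We also use a deterministic version, $M_b'$. It rounds $\mu_s$ and each entry of $\bar N_a$ to a nearest integer, and computes an integer plan. Each load takes an unused place in the plan for its type and arrival step. If none is left, the load is served on arrival.

\begin{theorem}\label{thm:upper}
{\it Let $\mu_n<\mu_s$, and put
\[
\phi=\min\left\{\frac12,\ \frac1{12\sqrt3}+2\sqrt{\frac{\sigma}{\Delta}}\right\}.
\]
For every market of Section~II and every horizon,
\begin{align}
\frac{\E W[M_b]}{\E W[M_o]}&\ge1-\frac{\sigma^2}{n_{sm}\Delta^2}\left(\phi\,\sigma+\tau+\frac14\right),\label{eq:cubic}\\
\frac{\E W[M_b']}{\E W[M_o]}&\ge1-\frac{8\sigma^2(\sigma+2\tau)^2}{n_{sm}\Delta^2}.\label{eq:quartic}
\end{align}}
\end{theorem}

The proof is in Appendix~B. By Proposition~\ref{prop:arrival}, $n_{sm}\ge3\mu/4$ when $\sigma\le\min\{\mu,\Delta\}$. The bounds are products because the oracle gains only when two things happen. First, a shortage must occur, which contributes the factor $\sigma^2/\Delta^2$. Second, the steps after it must differ from their forecast, which contributes the remaining factor. The next theorem shows that no online algorithm can avoid this loss.

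\begin{theorem}\label{thm:surplus}
{\it Assume \eqref{eq:range}, $\mu_n<\mu_s$ and $\sigma\le\Delta$.

(i) The optimal deviation satisfies
\[
D^*\asymp\frac{\sigma^2}{\mu\Delta^2}\min\left\{\Delta,\ \sigma+\tau,\ (\sigma+\tau)^2\right\},
\]
and one of $M_a$, $M_b$, $M_b'$ attains this order.

(ii) Along any sequence of such parameters with $\sigma/\Delta\to0$ and $(1+\tau)/\sigma\to0$,
\[
D^*=(1+o(1))\,\frac{\sigma^3}{12\sqrt3\,\mu\Delta^2},
\]
and $M_b$ attains this value.

(iii) The class contains a market with zero type error on which both $M_a$ and the algorithm $M_1$ of \cite{mpk} have deviation at least an absolute constant times $\sigma^2/(\mu\Delta)$.}
\end{theorem}

The proof is in Appendix~C. Part (ii) describes a market whose fluctuations are large compared with one load and small compared with the surplus. If the means and $\sigma$ grow in proportion to a market size $m$, then types drawn independently from the forecast have $\tau=O(\sqrt m)=o(\sigma)$. The cubic guarantee therefore covers them as $m\to\infty$. The hard market in part (ii) spends two thirds of its variance on rare bursts of about $2\Delta$ flexible loads. It spends the other third on small fluctuations of supply.

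\subsection{Online Algorithm for the Case $\mu_n\ge\mu_s$}
For this case we use $M_a$. Proposition~\ref{prop:arrival} already removes the offset and the ordering condition from \cite[Theorem~2]{mpk}. It remains to see whether planning can improve the worst case here too. The next theorem shows that it cannot improve the order. Its second part also covers a surplus smaller than $\sigma$, so Theorems~\ref{thm:surplus} and~\ref{thm:deficit} together cover the whole range \eqref{eq:range}.

\begin{theorem}\label{thm:deficit}
{\it Assume \eqref{eq:range}.

(i) If $\mu_n>\mu_s$ and $\sigma\le\Delta$, then
\[
\left(1-\frac{3\sigma^2}{4\Delta^2}\right)\frac{\sigma^2}{(4\Delta+2)\mu}\le D^*\le\frac{\sigma^2}{(4\Delta+2)\mu}.
\]

(ii) If $\Delta\le\sigma$, then $D^*\asymp\min\{\sigma,\sigma^2\}/\mu$, whichever mean is larger.

In both parts $M_a$ attains the upper bound, and the lower bound holds even when all loads have one known type.}
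\end{theorem}

The proof is in Appendix~D. The two cases differ because loads can wait while supply cannot. In surplus, the rare event is a shortage, and the platform can react after seeing it. In deficit, the rare event is spare supply. To use it, the platform must already have paid for loads to wait.

\section{Case Study}
We illustrate the size of the bounds for means of $10{,}000$ and $15{,}000$ units per step. The entries of Table~\ref{tab:case} are evaluations of the formulas above, rounded conservatively. They are not simulation results. In the surplus scenario, $\tau=50$ covers types drawn independently from any known distributions. We used $n_{sm}\ge\mu-\sigma^2/(4\Delta)$.

\begin{table}[h]
\centering
\caption{Bounds on the Deviation from Optimality}
\label{tab:case}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{|l|c|c|c|}
\hline
Bound & $\sigma=1000$ & $\sigma=500$ & $\sigma=100$\\
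\hline
$M_a$, either scenario (upper) & $5.0\cdot10^{-3}$ & $1.3\cdot10^{-3}$ & $5.0\cdot10^{-5}$\\
$D^*$, deficit (lower) & $4.8\cdot10^{-3}$ & $1.2\cdot10^{-3}$ & $4.9\cdot10^{-5}$\\
$M_b$, surplus, $\tau=50$ (upper) & $2.3\cdot10^{-3}$ & $3.1\cdot10^{-4}$ & $3.4\cdot10^{-6}$\\
$M_b$, surplus, $\tau=0$ (upper) & $2.1\cdot10^{-3}$ & $2.6\cdot10^{-4}$ & $1.4\cdot10^{-6}$\\
\hline
\end{tabular}
\end{table}

In deficit, the guarantee of $M_a$ is within a few percent of the best possible. In surplus, the guarantee of $M_b$ is better, by a factor above ten at $\sigma=100$.

\section{Conclusion}
We determined the optimal deviation from optimality in the i.i.d.\ matching market of \cite{mpk}, up to absolute constants, over the range \eqref{eq:range}. With surplus supply and predictable types, one linear program per block raises the convergence rate from the known value of one to three for small loads and to four for unit loads. With unpredictable types, or with a supply deficit, the best rate is two. We found the leading constant in the cubic regime and in deficit. The leading constants in the other regimes remain open, as does the case of supply that is correlated in time.

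\section*{Appendix A: Proof of Proposition \ref{prop:arrival}}
The welfare of a schedule is at most the renewable energy it uses, which is at most $\min\{\sum_tn_t,\sum_tS_t\}$. Hence $\E W[M_o]\le T\mu$. Also $\E W[M_a]=Tn_{sm}$.

Let $\xi=X_t+\Delta$ if $\mu_n\le\mu_s$, and $\xi=-X_t+\Delta$ otherwise. Then $\xi$ has mean zero and variance $\sigma^2$, and
\[
\mu-n_{sm}=\E(\xi-\Delta)^+=\tfrac12\left(\E|\xi-\Delta|-\Delta\right).
\]
As in \cite{gallego}, this is at most $\frac12(\sqrt{\sigma^2+\Delta^2}-\Delta)$, which is at most both $\sigma/2$ and $\sigma^2/(4\Delta)$.

If $\Delta$ is an integer, so is $\xi$. Then $\xi(\xi+1)\ge0$ and $(\xi-2\Delta)(\xi-2\Delta-1)\ge0$. Together these say that
\[
(4\Delta+2)(\xi-\Delta)^+\le\xi(\xi+1).
\]
Taking expectations gives the last claim. \hfill$\blacksquare$

\section*{Appendix B: Proof of Theorem \ref{thm:upper}}
If $\sigma=0$, no block opens and the cost is zero, so let $\sigma>0$. Since $\E W[M_o]\ge Tn_{sm}$, it suffices to bound the regret. Write $\E_t$ and $\Var_t$ for moments given $\mathcal F_t$. For a block opened at $t$, put
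\[
\gamma=K\Delta-X_t\in[0,\Delta).
\]
When $X_t>0$ we have $1\le K<(X_t+\Delta)/\Delta$. The variable $X_t+\Delta$ has mean zero and variance $\sigma^2$. Therefore
\begin{equation}
\E[K\,\I\{X_t>0\}]\le\E[K^2\,\I\{X_t>0\}]\le\sigma^2/\Delta^2.
\label{eq:K}
\end{equation}
We use two elementary facts. First, $(x-g)^+\le x^2/(4g)$ for $g>0$. Second, nondecreasing functions $g_i$ of one random variable $V$ have nonnegative covariances, so
\begin{equation}
\sum_i\Var g_i(V)\le\Var\sum_ig_i(V).
\label{eq:mono}
\end{equation}

{\it Step (i): The regret splits over blocks.}
Fix a realization and a block. From the oracle's schedule, keep only the loads that arrive in the block, and move every service after $e$ to $e$. This is feasible for \eqref{eq:lp} with the realized data. Its objective is at most the oracle's waiting cost for these loads plus the oracle's grid cost at the steps of the block. Blocks are disjoint, so the oracle's cost is at least the sum of $G(N,S)$ over the blocks. Here any imagined steps of the last block are included in the costs of both the oracle and the algorithm.

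Both of our algorithms have zero cost outside blocks and carry no load out of a block. Let $C_B$ be the algorithm's cost in a block. Suppose that for some function $\psi\ge0$, every block opened at $t$ satisfies $\E_t[C_B-G(N,S)]\le\psi(X_t)$. The event that a block opens at $t$ belongs to $\mathcal F_t$ and implies $X_t>0$. Summing over $t$ gives
\begin{equation}
\text{regret}\le T\,\E[\psi(X_1)\I\{X_1>0\}].
\label{eq:sum}
\end{equation}

{\it Step (ii): Properties of the linear program.}
The function $G$ is convex and does not depend on $(N_e,S_e)$. A solution for $(N,S)$ can be adapted to $(N',S')$ by deleting the missing loads and serving the extra loads on arrival. Hence
\begin{multline}
G(N',S')\le G(N,S)\\
+\sum_{a<e}\left(\|(N_a'-N_a)^+\|_1+(S_a-S_a')^+\right).
\label{eq:lip}
\end{multline}

Now consider a plan made with the observed data at $t$ and any forecasts $(\hat N_a,\hat S_a)$ for $a>t$. Put $\eta_a=(\|\hat N_a\|_1-\hat S_a+\Delta)^+$. Let $Q_u$ be the planned amount that arrives by step $u<e$ and is served after $u$.

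If $Q_u>0$, the plan uses all of its renewable supply at $u$. Otherwise some service could be moved earlier, to $u$, without raising the cost, and this would lower $\sum_uuy_u$. Thus $Q_t\le X_t$ and $Q_u\le(Q_{u-1}-\Delta+\eta_u)^+$ for $t<u<e$. Since $X_t-j\Delta>0$ for $j<K$, induction gives
\[
Q_{t+j}\le X_t-j\Delta+\sum_{t<a\le t+j}\eta_a\qquad(0\le j<K).
\]
As $y_e=Q_{e-1}+\|\hat N_e\|_1$, we obtain
\begin{equation}
y_e-\hat S_e\le-\gamma+\sum_{t<a\le e}\eta_a.
\label{eq:slack}
\end{equation}
For $M_b$ every $\eta_a$ is zero, so $y_e-\mu_s\le-\gamma$. Its plan therefore needs no grid energy at the free step.

{\it Step (iii): One block of $M_b$.}
Let $\bar G$ be the value of the plan. Any $\mathcal F_t$-measurable $f\in[0,1]^\Theta$ is an average of indicators, $f=\int_0^1\I\{f>s\}\,ds$. So \eqref{eq:tau} gives
\begin{equation}
\E_t|\langle f,R_a\rangle|\le\tau\qquad(a>t).
\label{eq:test}
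\end{equation}
We have $\E_tN_a=\bar N_a+\E_tR_a$. Applying \eqref{eq:test} to the indicator of $\{\theta:\E_tR_a(\theta)<0\}$ gives $\|(\bar N_a-\E_tN_a)^+\|_1\le\tau$. By Jensen's inequality and \eqref{eq:lip},
\begin{equation}
\E_tG(N,S)\ge G(\E_tN,\E_tS)\ge\bar G-(K-1)\tau.
\label{eq:oracle}
\end{equation}

We turn to the algorithm. A load of type $\theta$ arriving at $a$ has expected waiting cost
\[
\omega_a(\theta)=\sum_ub_\theta(u-a)p_{a,u}(\theta)\in[0,1].
\]
The batches at $t$ and $e$ have exactly their planned expected waiting cost. Every other batch exceeds it by $\E_t\langle\omega_a,R_a\rangle\le\tau$. The total excess is at most $(K-1)\tau$.

At step $t$, the number $Y_t$ is a rounding of $y_t$ with mean $y_t$. Since $S_t$ is an integer, $\E_t(Y_t-S_t)^+=(y_t-S_t)^+$. For $t<a\le u\le e$, put $f_{a,u}(m)=\langle p_{a,u},F_a(m)\rangle$ and
\[
Z_u=\sum_{t<a\le u}\bigl(f_{a,u}(n_a)-\E_tf_{a,u}(n_a)\bigr)-(S_u-\E S_u).
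\]
Then, for $t<u\le e$,
\begin{align}
Y_u-S_u={}&(y_u-\mu_s)+Z_u+\sum_{t<a\le u}\langle p_{a,u},R_a\rangle\nonumber\\
&+\sum_{t\le a\le u}\bigl(Y_{a,u}-\langle p_{a,u},N_a\rangle\bigr).
\label{eq:decomp}
\end{align}
In both sums the term with $a=e$ vanishes, because $p_{e,e}\equiv1$ and $R_e(\Theta)=0$.

Over all $u$, the first sum has $K(K+1)/2-1$ other terms. By \eqref{eq:test}, each has expected positive part at most $\tau$. The second sum has $(K+1)(K+2)/2-2\le K^2$ other terms. Each is the error of an unbiased rounding, so its expected positive part is at most $1/4$. For integer $K$,
\[
2(K-1)+\frac{K(K+1)}2-1\le K^2,
\]
since this is equivalent to $(K-2)(K-3)\ge0$. Take positive parts in \eqref{eq:decomp}, use $y_e-\mu_s\le-\gamma$, add the waiting costs, and subtract \eqref{eq:oracle}. The result is
\begin{equation}
\E_t[C_B-G(N,S)]\le\Lambda+K^2\left(\tau+\tfrac14\right),
\label{eq:block}
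\end{equation}
where
\[
\Lambda=\sum_{t<u<e}\E_tZ_u^++\E_t(Z_e-\gamma)^+.
\]

{\it Step (iv): A first bound on $\Lambda$.}
Each $f_{a,u}$ is nondecreasing, and $\sum_uf_{a,u}(m)=m$. By \eqref{eq:mono}, $\sum_u\Var_tf_{a,u}(n_a)\le\sigma_n^2$. The future counts and supplies are independent, so for $j\le K$,
\begin{equation}
\sum_{u=t+1}^{t+j}\Var_tZ_u\le j\sigma^2,\qquad
\sum_{u=t+1}^{t+j}\E_tZ_u^+\le\frac{j\sigma}{2}.
\label{eq:var}
\end{equation}
The second inequality follows from the first, from $\E_tZ_u^+=\frac12\E_t|Z_u|$, and from the Cauchy--Schwarz inequality.

Thus $\Lambda\le K\sigma/2$. With \eqref{eq:K}, \eqref{eq:sum} and \eqref{eq:block}, this proves \eqref{eq:cubic} with $1/2$ in place of $\phi$.

{\it Step (v): The sharp bound on $\Lambda$.}
Let $\epsilon=\sqrt{\sigma/\Delta}$. If $\epsilon>1/4$, then $\phi=1/2$ and Step (iv) suffices. Assume $\epsilon\le1/4$ and put $h=\epsilon\Delta$, so that $\sigma/h=\epsilon$. Write $\alpha_1=n_t-\mu_n$ and $\alpha_2=\mu_s-S_t$. The variance due to small fluctuations is the constant
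\[
\beta^2=\sum_{i=1}^2\E[\alpha_i^2\,\I\{|\alpha_i|\le h\}]\le\sigma^2.
\]

Let $n_a'=n_a$ if $|n_a-\mu_n|\le h$, and $n_a'=\mu_n$ otherwise. Define $S_a'$ in the same way. Define $Z_u'$ as $Z_u$, using the primed variables and centering by their own means. Since $\Var n_a'+\Var S_a'\le\beta^2$, the bounds \eqref{eq:var} hold for $Z_u'$ with $\beta$ in place of $\sigma$.

By monotonicity, $\sum_u|f_{a,u}(n_a)-f_{a,u}(n_a')|=|n_a-n_a'|$. Also $\E(V-\E V)^+\le\E|V|$ for any integrable $V$. Hence
\begin{align*}
\sum_{t<u\le e}\E_t(Z_u-Z_u')^+&\le K\bigl(\E|n_1-n_1'|+\E|S_1-S_1'|\bigr)\\
&\le K\sigma^2/h=K\epsilon\sigma.
\end{align*}

If $\gamma<h$, then $K\le X_t/\Delta+\epsilon$, and we use $\Lambda\le K\beta/2+K\epsilon\sigma$. If $\gamma\ge h$, then
\[
\E_t(Z_e'-\gamma)^+\le\frac{K\beta^2}{4h}\le\frac{K\epsilon\sigma}4,
\]
so $\Lambda\le(K-1)\beta/2+\frac54K\epsilon\sigma$, where $K-1\le X_t/\Delta$. In both cases
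\begin{equation}
\Lambda\le\frac{\beta X_t}{2\Delta}+\frac32K\epsilon\sigma.
\label{eq:Lambda}
\end{equation}

Next we show that shortages are controlled by the remaining variance $\sigma^2-\beta^2$. Put $U_i=\alpha_i\I\{\alpha_i>h\}$ and $v=\E U_1^2+\E U_2^2\le\sigma^2-\beta^2$. The $U_i$ are independent and $\E U_i\le\E U_i^2/h$. Therefore
\[
\E(U_1+U_2)^2\le v+\frac{v^2}{2h^2}\le v\left(1+\frac{\epsilon^2}2\right).
\]
Since $X_t=\alpha_1+\alpha_2-\Delta\le U_1+U_2-(1-2\epsilon)\Delta$ and $\epsilon\le1/4$,
\[
\E X_t^+\le\frac{v(1+\epsilon^2/2)}{4(1-2\epsilon)\Delta}\le(1+5\epsilon)\frac{\sigma^2-\beta^2}{4\Delta}.
\]
Finally, $\beta(\sigma^2-\beta^2)\le2\sigma^3/(3\sqrt3)$. Using \eqref{eq:K}, the right side of \eqref{eq:Lambda}, multiplied by $\I\{X_t>0\}$, has expectation at most
\[
\left(\frac{1+5\epsilon}{12\sqrt3}+\frac{3\epsilon}2\right)\frac{\sigma^3}{\Delta^2}\le\left(\frac1{12\sqrt3}+2\epsilon\right)\frac{\sigma^3}{\Delta^2}.
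\]
With \eqref{eq:K}, \eqref{eq:sum} and \eqref{eq:block}, this completes the proof of \eqref{eq:cubic}.

{\it Step (vi): The algorithm $M_b'$.}
Let $(\hat N_a,\hat S_a)$ be the rounded forecasts and $\hat G$ the value of the plan. Put
\[
\delta_a=\|N_a-\hat N_a\|_1+|S_a-\hat S_a|.
\]
The waiting cost of $M_b'$ is at most the planned one. It serves $y_t$ loads at $t$, and at most $y_u+\|(N_u-\hat N_u)^+\|_1$ loads at each step $u>t$. Hence
\begin{multline*}
C_B\le\hat G+(y_e-\hat S_e)^+\\
+\sum_{t<a\le e}\bigl(\|(N_a-\hat N_a)^+\|_1+(\hat S_a-S_a)^+\bigr).
\end{multline*}
By \eqref{eq:lip}, $\hat G-G(N,S)$ is at most the same sum with the differences reversed. Moreover $\eta_a\le\E_t\delta_a$, because $\Delta=\E_t[S_a-\|N_a\|_1]$. So \eqref{eq:slack} gives
\begin{equation}
\E_t[C_B-G(N,S)]\le2\sum_{t<a\le e}\E_t\delta_a.
\label{eq:intblock}
\end{equation}

If $j$ is an integer and $\hat x$ is an integer nearest to $x$, then $|j-\hat x|\le(j-\hat x)^2\le4(j-x)^2$. Thus
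\[
\E_t\delta_a\le4\,\E_t\|N_a-\bar N_a\|_2^2+4\sigma_s^2.
\]
Write $N_a-\bar N_a=R_a+(F_a(n_a)-\bar N_a)$. By \eqref{eq:mono}, $\E_t\|F_a(n_a)-\bar N_a\|_2^2\le\sigma_n^2$. The quantity $\|R_a\|_2^2$ is the average over all $A\subseteq\Theta$ of
\[
(R_a(A)-R_a(\Theta\setminus A))^2=4R_a(A)^2,
\]
so $\E_t\|R_a\|_2^2\le4\tau^2$. The triangle inequality now gives
\[
\E_t\delta_a\le4(\sigma_n+2\tau)^2+4\sigma_s^2\le4(\sigma+2\tau)^2.
\]
So \eqref{eq:intblock} is at most $8K(\sigma+2\tau)^2$, and \eqref{eq:quartic} follows from \eqref{eq:K} and \eqref{eq:sum}. \hfill$\blacksquare$

\section*{Appendix C: Proof of Theorem \ref{thm:surplus}}
{\it Step (i): Upper bounds.}
Every market in the class has $n_{sm}\ge\mu(1-\sigma/(4\Delta))\ge3\mu/4$. The regret bounds of Theorem~\ref{thm:upper} increase with $\sigma$ and $\tau$. For part (i), use $M_b'$ if $\sigma+\tau\le1$, use $M_b$ if $1<\sigma+\tau\le\Delta$, and use $M_a$ otherwise. In part (ii), $\phi\to1/(12\sqrt3)$ and $n_{sm}/\mu\to1$, so \eqref{eq:cubic} gives the upper bound.

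{\it Step (ii): Tools for the lower bounds.}
Suppose that a market forces regret at least $(T-O(1))\rho$ on every online algorithm as $T\to\infty$. Then $D^*\ge\rho/\mu$, because $\E W[M_o]\le T\mu$.

Let $m,J\ge1$ be integers, and let $v>0$ satisfy $d:=v/(J+1)\le m$. The \emph{burst law} $\mathcal B(m,J,v)$ is defined as follows. Choose $p$ by
\[
\frac p{1-p}=\frac v{J(J+1)}.
\]
With probability $p$ there is a \emph{burst}, and the value is $m+J$. Otherwise the value is $m-L$, where $L\in\{\lfloor d\rfloor,\lceil d\rceil\}$ has mean $d$. Since $pJ=(1-p)d$, the mean is $m$. Since $\E L^2\le d^2+d$, the variance is at most $(1-p)(v+d^2)$. This is at most $v$, because $d^2\le vp/(1-p)$.

In the markets below, $n_t$ has a burst law with $m=\mu_n$, and $S_t\ge\mu_n$. All windows are $0$ or $1$. We call the type $(0,1)$ \emph{rigid}. The loads after the first $\mu_n$ of a step, which arrive only in bursts, have type $(1,\frac12)$.

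We identify disjoint \emph{segments} of steps, each starting with a burst, such that no load can be carried into or out of a segment. Re-optimizing a schedule on every segment keeps it feasible. So the regret is at least the expected sum of the algorithm's excess costs on the segments.

Suppose a segment starts at $t$ and $q$ loads are deferred at $t$. In each market, the least possible cost of the segment will then be
\begin{equation}
f(q)=q/2+(X_t-q)^++(q-V)^+.
\label{eq:f}
\end{equation}
Here $V$ is an integer revealed at $t+1$, with $0\le V\le X_t\le J$. The choice $q=V$ is feasible, and the slopes of $f$ give
\begin{equation}
f(q)-f(V)\ge|q-V|/2.
\label{eq:news}
\end{equation}

{\it Step (iii): Uncertain supply.}
Let
\[
k=\lceil\sigma/\sqrt3\rceil,\qquad J=2\Delta+3k,\qquad \lambda=\frac{\sigma^2}{6k^2}\le\frac12.
\]
Then $k\le\min\{\Delta,\mu\}$. Let $n_t\sim\mathcal B(\mu_n,J,2\sigma^2/3)$. Here $d\le\sigma/3$, so $L\le k$. Let $S_t=\mu_s\pm k$ with probability $\lambda$ each, and $S_t=\mu_s$ otherwise. Its variance is $\sigma^2/3$. The first $\mu_n$ loads of each step are rigid, so the type error is zero.

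Call $\{t,t+1\}$ a segment if there is a burst at $t$ and none at $t-1$ or $t+1$. This has probability $p(1-p)^2$. Then \eqref{eq:f} holds with
\[
V=\Delta+L_{t+1}+(S_{t+1}-\mu_s),
\]
and $0\le V\le\Delta+2k\le X_t$.

Condition on the segment event, on $q$ and on $L_{t+1}$. The supply $S_{t+1}$ keeps its law, so $V$ takes each of two values $2k$ apart with probability $\lambda$. By \eqref{eq:news}, the expected excess cost is at least $\lambda k$. Hence
\begin{equation}
\mu D^*\ge p(1-p)^2\lambda k=\frac{(1-p)^3\sigma^4}{9kJ(J+1)}.
\label{eq:lbA}
\end{equation}
We have $p\le\sigma^2/(6\Delta^2)\le1/6$, $J\le5\Delta$ and $k\le2\max\{1,\sigma\}$. So \eqref{eq:lbA} is at least an absolute constant times $(\sigma^2/\Delta^2)\min\{\sigma,\sigma^2\}$.

In the limit of part (ii) we have $\sigma\to\infty$. Then $k/\sigma\to1/\sqrt3$, $J(J+1)/\Delta^2\to4$ and $p\to0$. The right side of \eqref{eq:lbA} is therefore $(1+o(1))\sigma^3/(12\sqrt3\,\Delta^2)$, which proves part (ii).

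{\it Step (iv): Uncertain types.}
Suppose $\tau>0$. Let $S_t\equiv\mu_s$ and $n_t\sim\mathcal B(\mu_n,4\Delta,\sigma^2)$. Then $d\le\sigma/4$, so $L\le\Delta$. By Markov's inequality, $\Prob\{L\le\mu/2\}\ge1/2$. Also
\begin{equation}
\frac{\sigma^2}{20\Delta^2}\le\frac p{1-p}\le\frac1{16}.
\label{eq:p}
\end{equation}
Put
\[
k=\left\lceil\tfrac12\min\{\tau,\Delta\}\right\rceil,\qquad\lambda=\min\left\{\tfrac12,\tau^2/k^2\right\}.
\]
Then $k\le\Delta$ and $k\le\lceil\mu/2\rceil$.

At each step, toss an independent coin $\chi_t\in\{0,1\}$ with mean $\lambda$. The loads in the first $k$ positions have type $(1,0)$ if $\chi_t=1$, and are rigid otherwise. Those in positions $k+1,\dots,\mu_n$ are rigid. Take the true marginal laws as the forecast. Then $|R_t(A)|\le k|\chi_t-\lambda|$, so the type error is at most $k\sqrt\lambda\le\tau$.

Call $\{t,t+1,t+2\}$ a segment if three conditions hold:
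\begin{itemize}
\item among the steps $t-1,\dots,t+2$, there is a burst exactly at $t$;
\item $\chi_{t-1}=\chi_t=\chi_{t+2}=0$;
\item $L_{t+1}\le\mu/2$, which implies $n_{t+1}\ge k$.
\end{itemize}
This has probability at least $p(1-p)^3/16$. If $\chi_{t+1}=1$, then $k$ loads can be deferred at no cost to step $t+2$, which has at least $\Delta\ge k$ spare units. So \eqref{eq:f} holds with
\[
V=\Delta+L_{t+1}+k\chi_{t+1}\le3\Delta=X_t.
\]
The coin $\chi_{t+1}$ is independent of $q$, $L_{t+1}$ and the segment event. Since $\lambda\le1/2$, \eqref{eq:news} gives an expected excess cost of at least $\lambda k/2$.

If $\min\{\tau,\Delta\}\le2$, then $k=1$ and $\lambda k=\min\{1/2,\tau^2\}$. Otherwise $k\le\tau$ and $\lambda=1/2$. In both cases $\lambda k\ge\frac14\min\{\Delta,\tau,\tau^2\}$. By \eqref{eq:p}, $\mu D^*$ is at least an absolute constant times $(\sigma^2/\Delta^2)\min\{\Delta,\tau,\tau^2\}$. Since $\sigma+\tau\le2\max\{\sigma,\tau\}$, this bound and \eqref{eq:lbA} prove part (i).

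{\it Step (v): The algorithms $M_a$ and $M_1$.}
The algorithm $M_1$ of \cite{mpk} gives D-RES to the active loads in decreasing order of criticality. It sends a remaining load to GS only at its deadline, or when its willingness to pay exceeds that of a load just given D-RES.

Take the laws of $n_t$ and $S_t$ from Step (iv), and make the first $\mu_n$ loads of each step rigid. The type error is zero. Define segments as in Step (iii). Then \eqref{eq:f} holds with $X_t=3\Delta$ and $V=\Delta+L_{t+1}\in[\Delta,2\Delta]$.

At the start of a segment, all active loads have willingness to pay $1$, and $M_1$ gives D-RES to all the rigid ones. So $M_1$ defers $q=3\Delta$ loads, while $M_a$ defers none. By \eqref{eq:news}, each has regret at least $(T-2)p(1-p)^2\Delta/2$. With \eqref{eq:p} and any $T\ge4$, this proves part (iii). \hfill$\blacksquare$

\section*{Appendix D: Proof of Theorem \ref{thm:deficit}}
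The upper bounds follow from Proposition~\ref{prop:arrival}. For the lower bounds we use markets with a single type, in which waiting helps the oracle but helps no online algorithm.

{\it Step (i): A condition under which $M_a$ is the best online algorithm.}
Suppose all loads have the same criticality $b\ge\Prob\{X_t<0\}$. Let $Q_{t-1}$ be the number of loads that an online algorithm carries into step $t$. The renewable energy used at $t$ is at most
\[
\min\{n_t+Q_{t-1},S_t\}\le\min\{n_t,S_t\}+Q_{t-1}\I\{X_t<0\}.
\]
Welfare equals the renewable energy used minus the waiting cost $b\sum_tQ_{t-1}$. Since $Q_{t-1}$ is independent of $X_t$, we get $\E W\le Tn_{sm}=\E W[M_a]$. So if some hindsight schedule gains $(T-O(1))\rho$ over $M_a$ in expectation, then $D^*\ge\rho/\mu$.

{\it Step (ii): Deficit.}
Let $n_t\equiv\mu_n$ and $S_t\sim\mathcal B(\mu_s,2\Delta,\sigma^2)$. This law is defined because $d\le\sigma/2\le\mu$. We have $\Prob\{X_t<0\}=p$, and we give all loads the type $(1,p)$, so Step (i) applies.

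Whenever there is a burst at $t+1$ and none at $t$, the oracle can defer $\Delta$ loads from GS at $t$ to D-RES at $t+1$. Each such pair of steps gains $\Delta(1-p)$, and the pairs are disjoint. Hence
\[
\mu D^*\ge p(1-p)^2\Delta=(1-p)^3\frac{\sigma^2}{4\Delta+2}.
\]
Since $p\le\sigma^2/(4\Delta^2)$, part (i) follows.

{\it Step (iii): Near balance with $\sigma\ge1$.}
Let $k=\lceil\sigma\rceil\le\mu$ and $J=\Delta+k\in[\sigma,3\sigma]$. Put $p=\sigma^2/(2J^2)\in[1/18,1/2]$. Of $n_t$ and $S_t$, choose one with mean $\mu+\Delta$. Let it equal $\mu+\Delta\pm J$ with probability $p$ each, and its mean otherwise. Let the other be constant.

The events $X_t\ge k$ and $X_t\le-k$ each have probability at least $p$. So Step (i) applies to the type $(1,1-p)$. Whenever $X_t\ge k$ and $X_{t+1}\le-k$, the oracle can defer $k$ loads and gain $kp$. Hence $\mu D^*\ge p^3k\ge\sigma/18^3$.

{\it Step (iv): Near balance with $\sigma<1$.}
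Here $\Delta=0$, since $\Delta$ is an integer. Let $n_t\equiv\mu$. Let $S_t=\mu\pm1$ with probability $p=\sigma^2/2$ each, and $S_t=\mu$ otherwise. Give all loads the type $(w,p)$ with $w=\lfloor1/(2p)\rfloor$. Then $1/4\le pw\le1/2$, and Step (i) applies.

Suppose that $X_t=1$, and that the next nonzero value of $X$ is $-1$ and occurs within $w$ steps. The oracle can then defer one load to that step and gain at least $1/2$. Different steps $t$ use different spare units. For $t\le T-w$, the event has probability
\[
\frac p2\left(1-(1-2p)^w\right)\ge\frac p2\left(1-\exp(-\tfrac12)\right).
\]
Hence $\mu D^*\ge\sigma^2/21$. Steps (iii) and (iv) prove part (ii). \hfill$\blacksquare$

\end{document}
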